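# Matrix MaxMin Activations for Compiling Semidefinite Lipschitz Proofs into LipSDP without Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound returned by LipSDP depends on how a map is written as a network. Pauli et al. (2024) introduced quadratic constraints for sorting activations because a natural rewriting lost accuracy. We show that their constraint for MaxMin, applied to pairs of symmetric matrices, is complete in the following sense. From any semidefinite relaxation of the graph of a map $f$, such as a level of the sum-of-squares hierarchy, one linear solve produces a certified equilibrium network of the same size. It equals $f$ at every point where the relaxation proves the Lipschitz inequality. Consequently, the size of the smallest certified network for an arbitrary map is determined, up to a constant factor and an additive term, by the semidefinite factorizations of the kernel $\|x-y\|^2-\|f(x)-f(y)\|^2$. For approximation by ordinary spectrally normalized MaxMin networks, nonnegative rank plays the same role up to polynomials. Every piecewise linear map on $\mathbb R^n$ with $k$ convex pieces has a rewriting of size $k^2+3kn$ on which the semidefinite program returns the exact Lipschitz constant. Networks with attention and smooth activations have exact rewritings on polytopes with arbitrarily tight bounds. No family of activations of bounded arity is complete, whichever quadratic constraints are used.

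## 1 Introduction

Lipschitz bounds underlie many robustness and stability guarantees for neural networks. The exact constant is NP-hard to compute (Virmaux & Scaman, 2018). LipSDP (Fazlyab et al., 2019) bounds it by a semidefinite program (SDP) in which each scalar activation is replaced by a quadratic constraint. Revay et al. (2020) treated equilibrium networks, and Noori et al. (2024) enlarged the set of constraints for ReLU. Pauli et al. (2024) observed that LipSDP loses a factor $\sqrt2$ on a ReLU rewriting of MaxMin. They derived constraints for GroupSort (Anil et al., 2019) and Householder activations (Singla et al., 2022), and proposed doing the same for other nonlinear components. This raises the question of whether each new component needs its own constraints, or whether a single constraint suffices once the network is suitably rewritten.

Recent work concerns approximation. Goujon (2026) and Murari et al. (2026) proved that networks with weights of spectral norm at most one are dense in the 1-Lipschitz maps, and Huang (2026) gave depth bounds for particular decision boundaries. These results do not say which maps have exact certified representations, or which have small ones.

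We characterize both. Our main result compiles Lipschitz proofs into networks whose only activation is MaxMin on symmetric matrices (Theorem 1). It identifies the size of certified networks with a factorization rank, both for exact representation (Theorem 2) and for approximation with ordinary activations (Theorem 3). We deduce lossless rewritings of all piecewise linear maps (Theorem 4) and nearly lossless rewritings of piecewise smooth architectures (Theorem 5). Theorem 6 shows that the matrices must be allowed to grow. Appendix A credits the techniques we borrow.

**Notation.** The norm $\|\cdot\|$ is Euclidean on vectors and spectral on linear maps. The space $\mathbb S^d$ of symmetric $d\times d$ matrices carries the Frobenius inner product and norm, and $\mathbb S^d_+$ is its positive semidefinite cone. For $u\in\mathbb S^d$ put $|u|=(u^2)^{1/2}$ and $u^\pm=(|u|\pm u)/2$. Then $u^\pm\in\mathbb S^d_+$ and $\langle u^+,u^-\rangle=0$. Throughout, $E=\prod_j\mathbb S^{d_j}$ and $K=\prod_j\mathbb S^{d_j}_+$ denote finite products, on which these operations act blockwise. For a function $h$ we write $\Delta h=h(x)-h(y)$.

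## 2 Preliminaries

### 2.1 Lipschitz bounds from quadratic constraints

We consider networks with input $x\in\mathbb R^n$ and output $v\in\mathbb R^m$ of the form

$$u=Wz+Bx+b,\qquad z=\phi(u),\qquad v=Cz+Dx+c. \tag{1}$$

The map $\phi$ acts blockwise through *units* $\phi_j:\mathbb R^{n_j}\to\mathbb R^{n_j}$. We call $n_j$ the *arity* of the unit and $N=\sum_jn_j$ the *size* of the network. Feed-forward and residual networks have strictly block triangular $W$. The network *computes* $f$ on $X$ if, for every $x\in X$, equation (1) has a solution and all its solutions have $v=f(x)$.

A *quadratic constraint* for $\phi_j$ is a quadratic form $\Gamma_j$ with $\Gamma_j(u-u',\phi_j(u)-\phi_j(u'))\ge0$ for all $u,u'$. The network is *certified with bound $L$* if constraints can be chosen from a prescribed family so that

$$L^2\|\xi\|^2-\|C\zeta+D\xi\|^2-\sum_j\Gamma_j\big((W\zeta+B\xi)_j,\zeta_j\big)\ge0\quad\text{for all }\xi,\zeta. \tag{2}$$

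Any two solutions of (1) then satisfy $\|v-v'\|\le L\|x-x'\|$. In particular, the output is unique even if the hidden state is not.

LipSDP uses $\Gamma(\upsilon,\zeta)=\lambda\zeta(\upsilon-\zeta)$, with $\lambda\ge0$, for scalar activations with slopes in $[0,1]$. For GroupSort and Householder units, Pauli et al. use

$$\Gamma(\upsilon,\zeta)=\lambda\big(\|\upsilon\|^2-\|\zeta\|^2\big),\qquad\lambda\ge0, \tag{3}$$

plus terms that express a linear conservation law and vanish on differences of points of the graph. These are the prescribed families unless we say otherwise.

### 2.2 Matrix MaxMin and folds

For $A_1,A_2\in\mathbb S^d$ define

$$\operatorname{MaxMin}(A_1,A_2)=\tfrac12\big(A_1+A_2+|A_1-A_2|,\ A_1+A_2-|A_1-A_2|\big).$$

For $d=1$ this is the usual activation. In the orthonormal coordinates $(A_1\pm A_2)/\sqrt2$, it preserves the sum and applies $u\mapsto|u|$ to the difference. We call this last map a *fold of order $d$*. It is a unit of arity $d(d+1)/2$, and we use only the constraint (3) for it.

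### 2.3 Factorizations of kernels

A kernel $M:X\times X\to[0,\infty)$ *factors over $K$* if $M(x,y)=\langle p(x),q(y)\rangle$ for some maps $p,q:X\to K$. No regularity of $p$ or $q$ is required. Let $\operatorname{rk}_d(M)$ be the least $\dim E$ among factorizations with all $d_j\le d$, or $\infty$ if there is none. Thus $\operatorname{rk}_1$ is the nonnegative rank. The *rank* of $M$, without qualification, is the dimension of the span of its rows $M(x,\cdot)$.

## 3 Motivation and Problem Statement

**Motivating example.** The loss observed by Pauli et al. disappears under a different rewriting. Put $u=x_1-x_2$ and $z=\operatorname{ReLU}(u)$. Then $\operatorname{MaxMin}(x)=(x_2+z,\,x_1-z)$, and (2) holds with equality for $L=1$ and $\lambda=2$. However, the usual activations do not always admit such a repair.

**Proposition 1.** *The 1-Lipschitz function*

$$f(x)=\max\big\{-|x_1|,\ \min\{x_3,\ |3x_1+4x_2|/5\}\big\}$$

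*is not computed on $\mathbb R^3$ by any network (1) of ReLU, GroupSort and Householder units that is certified with bound 1.*

**Problem statement.** Given a Lipschitz map $f:X\to\mathbb R^m$ on a nonempty set $X\subseteq\mathbb R^n$, we ask when some network computes $f$ and is certified with a given bound, and how large it must be. After scaling $f$, we take that bound to be 1. The answer is expressed through the *slack kernel*

$$M_f(x,y)=\|x-y\|^2-\|f(x)-f(y)\|^2.$$

## 4 Main Results: From Lipschitz Proofs to Certified Networks

All proofs are in Appendix B.

### 4.1 The quadratic constraint for matrix MaxMin

**Lemma 1.** *For $u\in E$ and $p,q\in K$,*

$$\|u-(p-q)\|^2-\big\||u|-(p+q)\big\|^2=4\langle u^+,q\rangle+4\langle p,u^-\rangle-4\langle p,q\rangle. \tag{4}$$

*In particular, $|p-q|=p+q$ when $\langle p,q\rangle=0$. Moreover, for $u,w\in E$,*

$$\|u-w\|^2-\big\||u|-|w|\big\|^2=4\langle u^+,w^-\rangle+4\langle w^+,u^-\rangle\ge0. \tag{5}$$

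The inequality in (5) is classical (Araki & Yamagami, 1981). It shows that matrix MaxMin is 1-Lipschitz as well as sum-preserving, which are the two properties behind the GroupSort constraint of Pauli et al.

### 4.2 Compiling a relaxation into a network

For a fixed *anchor* $y$, the slack $M_f(x,y)$ is an affine function of $x$, $f(x)$ and $\|x\|^2-\|f(x)\|^2$. A conic proof of its nonnegativity has the following form.

**Definition 1.** A *relaxation* of $f$ consists of a cone $K\subset E$ and an affine subspace $\mathcal A\subset E\times\mathbb R^n\times\mathbb R^m\times\mathbb R$ on which the last coordinate is an affine function of the others. We require that for each $x\in X$ there is $p(x)\in K$ with

$$\big(p(x),\ x,\ f(x),\ \|x\|^2-\|f(x)\|^2\big)\in\mathcal A. \tag{6}$$

The relaxation *proves the anchor $y\in X$ with error $\eta\ge0$* if some $q(y)\in K$ satisfies

$$s-2\langle w,y\rangle+2\langle v,f(y)\rangle+\|y\|^2-\|f(y)\|^2+\eta=8\langle p,q(y)\rangle\quad\text{for all }(p,w,v,s)\in\mathcal A. \tag{7}$$

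The factor 8 is only a normalization. The multiplier $q(y)$ may depend on the anchor in any way, whereas (2) must use the same multipliers for all inputs.

To build the network, let $(p,w,v,s)$ be the minimizer over $\mathcal A$ of

$$s+\|v\|^2+\|w\|^2-4\langle w,x\rangle+4\|p-z\|^2, \tag{8}$$

where $z\in E$ and $x\in\mathbb R^n$ are parameters, and put $Q(z,x)=(2p-z,\ v)$. The map $Q$ is affine and is obtained from $\mathcal A$ by solving one linear system. The multipliers $q(y)$ are not needed to construct it.

**Theorem 1.** *Let $(K,\mathcal A)$ be a relaxation of $f$.*

*(a) The network of folds*

$$(u,v)=Q(z,x),\qquad z=|u| \tag{9}$$

*has size $\dim E$ and is certified with bound 1. It computes $f$ on the set of anchors proved with error zero.*

*(b) For each $T\ge1$ there is a feed-forward matrix MaxMin network $f_T$ with $T$ hidden layers of width $2(n+m+\dim E)$ and weights of spectral norm at most one, such that*

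$$\|f_T(y)-f(y)\|^2\le\frac\eta2+\frac{\|p(y)+q(y)\|^2}{T}$$

*at every anchor proved with error $\eta$. If $K$ is an orthant, $f_T$ is an ordinary MaxMin network.*

**Proof sketch.** The optimality condition for (8) implies that $Q$ is nonexpansive. At a proved anchor, (7) is exactly this optimality condition for $z=p(y)+q(y)$, so $Q$ returns $u=p(y)-q(y)$ and $v=f(y)$. When $\eta=0$, the identity $M_f(y,y)=0$ makes $p(y)$ and $q(y)$ orthogonal, and hence $z=|u|$. Part (b) averages the outputs of $T$ iterations of (9).

**Sum-of-squares certificates.** Suppose each $x\in X$ has a state $\omega(x)\in\mathbb R^\nu$ satisfying polynomial constraints $G_1,\dots,G_l\ge0$ and $H_1,\dots,H_{l'}=0$ of degree at most $2d$. Suppose also that $x$ and $f(x)$ are affine functions of the state. For a ReLU network, one can take $z_j\ge0$, $z_j\ge u_j$ and $z_j(z_j-u_j)=0$.

We say that *level $d$ proves $y$* if $M_f(\cdot,y)$, viewed as a polynomial in $\omega$, equals $\sum_{i=0}^lS_iG_i+\sum_jR_jH_j$. Here $G_0=1$, the $S_i$ are sums of squares, the $R_j$ are polynomials, and every term has degree at most $2d$ (Lasserre, 2001; Parrilo, 2003).

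**Corollary 1.** *There is a network of folds of size at most $(l+1)\binom{\nu+d}{d}^2$ that is certified with bound 1 and computes $f$ at every anchor proved by level $d$. For fixed $d\ge1$, it is constructed with polynomially many arithmetic operations.*

A sum-of-squares certificate in two copies of the state becomes a certificate of this kind when the second copy is frozen. Corollary 1 therefore covers every strengthening of LipSDP by quadratic constraints that have such proofs of bounded degree.

### 4.3 The size of certified networks

Let $N_d(f)$ be the least size of a network of folds of order at most $d$ that computes $f$ on $X$ and is certified with bound 1.

**Theorem 2.** *For every 1-Lipschitz $f:X\to\mathbb R^m$ and every $2\le d\le\infty$,*

$$N_d(f)\le\operatorname{rk}_d(M_f)\le5N_d(f)+3n.$$

For ordinary activations, the corresponding invariant is the nonnegative rank of the shifted kernel.

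**Theorem 3.** *Let $X$ have diameter at most 1, let $f:X\to\mathbb R^m$ be 1-Lipschitz, and let $\varepsilon,\eta\in(0,1]$.*

*(a) Put $r=\operatorname{rk}_1(M_f+\varepsilon^2)$. Some ordinary feed-forward MaxMin network with $\lceil2r/\varepsilon^2\rceil$ hidden layers of width $2(n+m+r)$ and weights of spectral norm at most one is within $\varepsilon$ of $f$ on $X$.*

*(b) Suppose a network (1) of size $N$ is certified with bound 1 and computes a map within $\delta\ge0$ of $f$ on $X$. Its units may be GroupSort or Householder units of any arity, or arbitrary maps of arity at most $a\ge1$ with arbitrary quadratic constraints. Then, with $c_a$ depending only on $a$,*

$$\operatorname{rk}_1(M_f+8m\delta+\eta)\le6m+c_a\Big(\frac{n+N}{\eta}\Big)^{2a+3}.$$

Thus a family of maps has certified approximations of size polynomial in $n,m,1/\varepsilon$ if and only if $\operatorname{rk}_1(M_f+\eta)$ is polynomial in $n,m,1/\eta$. Applying (b) with $\delta=0$ and $\eta=\varepsilon^2$, followed by (a), gives the next statement.

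**Corollary 2.** *Fix $a$. On a set of diameter at most 1, the map computed by any network as in Theorem 3(b) is within $\varepsilon$ of a spectrally normalized feed-forward MaxMin network of size polynomial in $n,m,N,1/\varepsilon$.*

The polynomial does not depend on the weights or the multipliers. For approximation, residual connections, equilibrium layers, and new activations or constraints of bounded arity can therefore save at most a polynomial amount.

### 4.4 Exact Lipschitz bounds for piecewise linear maps

**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R^m$ be affine on each of $k$ closed, full-dimensional convex polyhedra that cover $\mathbb R^n$ and have disjoint interiors. Then $f$ is computed on $\mathbb R^n$ by a network of folds of order at most two and of size at most $k^2+3kn$, for which the least $L$ in (2) equals the Lipschitz constant of $f$.*

Order two is necessary by Proposition 1. When $f$ is 1-Lipschitz, Corollary 2 with $a=3$ also gives ordinary spectrally normalized MaxMin approximations of size polynomial in $k,n,m,1/\varepsilon$ on sets of unit diameter. In contrast, the construction of Goujon (2026) passes through an $\varepsilon$-net of the domain, which can have exponentially many points.

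### 4.5 Further generalizations: smooth activations and attention

Call a continuous function on a compact interval *piecewise $C^1$* if it is $C^1$ on each of finitely many closed subintervals covering the interval.

**Theorem 5.** *Let $X$ be a compact convex polytope with nonempty interior. Let $f$ be given on $X$ by a finite acyclic computation graph of affine maps and scalar functions, each piecewise $C^1$ on the range of its input. For every $\varepsilon>0$, some network of slope-restricted scalar units and folds of order at most two computes $f$ exactly on $X$ and is certified with bound $\operatorname{Lip}(f)+\varepsilon$.*

Products can be written with squares. The hypothesis therefore covers softmax attention, gating, layer normalization with a positive stabilizing constant, GELU, max pooling and GroupSort.

Finally, Theorem 1(a) has no analogue for units of bounded arity.

**Theorem 6.** *Let $d\ge2a+3$. No network with the units and constraints allowed in Theorem 3(b) computes the fold of order $d$ on $\mathbb S^d$ and is certified with bound 1.*

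**Limitations.** The exact rewritings are implicit. Their hidden state need not be unique, and its existence is guaranteed only at proved anchors. Theorem 1(b) and the damped network in Appendix B.2 are well-posed everywhere, at the price of an arbitrarily small error at each such anchor.

The number $k$ in Theorem 4 can be exponential in the size of a given network, and Theorem 5 comes with no size bound. Certificates that bound the Jacobian by optimizing over activation derivatives (Latorre et al., 2020; Chen et al., 2020) are not of the form in Definition 1. All results concern the Euclidean norm, and we make no claims about training.

## 5 Conclusion

The MaxMin constraint of Pauli et al., applied to symmetric matrices, reproduces every conic proof of the two-point Lipschitz inequality on a rewritten network of the same size as the proof. This identifies the size of certified networks with a factorization rank and makes the SDP exact for all piecewise linear maps. It remains open whether certificates for the Jacobian can be compiled with polynomial overhead.

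## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
- G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.
- D. Azagra, E. Le Gruyer, C. Mudarra. Kirszbraun's theorem via an explicit formula. *Canad. Math. Bull.* 64, 2021.
- E. Balas. Disjunctive programming. *Ann. Discrete Math.* 5, 1979.
- H. Bauschke, X. Wang. Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory. *Contemp. Math.* 513, 2010.
- A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
- T. Chen, J.-B. Lasserre, V. Magron, E. Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. *NeurIPS*, 2020.
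- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
- P. Hrubeš. On ε-sensitive monotone computations. *Comput. Complexity* 29, 2020.
- Y. Huang. Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038, 2026.
- J.-B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
- F. Latorre, P. Rolland, V. Cevher. Lipschitz constant estimation of neural networks via sparse polynomial optimization. *ICLR*, 2020.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.
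- D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- S. V. Noori, B. Hu, G. Dullerud, P. Seiler. A complete set of quadratic constraints for repeated ReLU and generalizations. arXiv:2407.06888, 2024.
- P. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96, 2003.
- P. Pauli, A. Havens, A. Araujo, S. Garg, F. Khorrami, F. Allgöwer, B. Hu. Novel quadratic constraints for extending LipSDP beyond slope-restricted activations. *ICLR*, 2024.
- M. Revay, R. Wang, I. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
- J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, 2020.
- S. Singla, S. Singla, S. Feizi. Improved deterministic ℓ2 robustness on CIFAR-10 and CIFAR-100. *ICLR*, 2022.
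- A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.

## A The Factorization Framework

Yannakakis (1991) identified the size of linear extended formulations with the nonnegative rank of a slack matrix, and Gouveia et al. (2013) extended this to other cones. Theorems 2 and 3 are analogues for certified networks. Hrubeš (2020) related the nonnegative rank of shifted matrices to monotone computation.

Convexifying the lifted graph in (6) is the idea behind the explicit Kirszbraun extensions of Bauschke & Wang (2010) and Azagra et al. (2021). We replace the convex hull by a relaxation. Equation (9) is then a Peaceman–Rachford splitting (Lions & Mercier, 1979) of the resulting convex program. The unrolling in Theorem 1(b) adapts the reuse of an auxiliary state in quantum query algorithms (Belovs & Yolcu, 2023).

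Lemma 5 below uses a disjunctive argument in the style of Balas (1979). The proof of Theorem 6 follows the neighborliness arguments of Fawzi (2019), Averkov (2019) and Saunderson (2020).

## B Technical Proofs of Main Results

### B.1 Proof of Lemma 1

Put $\alpha=u^+-p$ and $\beta=u^--q$. The left side of (4) is

$$\|\alpha-\beta\|^2-\|\alpha+\beta\|^2=-4\langle\alpha,\beta\rangle.$$

Expanding and using $\langle u^+,u^-\rangle=0$ gives (4).

Inner products of elements of $K$ are nonnegative. If $\langle p,q\rangle=0$, the right side of (4) is therefore nonnegative, and the choice $u=p-q$ forces $|u|=p+q$. The choice $(p,q)=(w^+,w^-)$ gives (5). ∎

### B.2 Proof of Theorem 1

**The map $Q$ is nonexpansive.** On $\mathcal A$, the coordinate $s$ is affine in $(p,w,v)$, so (8) is a strongly convex quadratic there. Its minimizer is unique and affine in $(z,x)$. It is characterized by

$$\dot s+2\langle v,\dot v\rangle+2\langle w-2x,\dot w\rangle+8\langle p-z,\dot p\rangle=0 \tag{10}$$

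for all directions $(\dot p,\dot w,\dot v,\dot s)$ of $\mathcal A$.

Consider two parameter pairs, and let $\Delta$ denote the corresponding differences. Subtract the two copies of (10), and take the difference of the minimizers as the direction. This gives

$$\|\Delta v\|^2+\langle\Delta w-2\Delta x,\Delta w\rangle+4\langle\Delta p-\Delta z,\Delta p\rangle=0.$$

With $u=2p-z$, completing squares yields

$$\|\Delta v\|^2+\|\Delta u\|^2+\|\Delta w-\Delta x\|^2=\|\Delta x\|^2+\|\Delta z\|^2. \tag{11}$$

Hence $Q$ is nonexpansive. This is condition (2) for the network (9), with $L=1$ and $\lambda=1$ in every constraint (3).

**Part (a).** Let $y$ be proved with error $\eta$. Put $z_*=p(y)+q(y)$ and $u_*=p(y)-q(y)$. The linear part of (7) says that

$$\dot s-2\langle\dot w,y\rangle+2\langle\dot v,f(y)\rangle-8\langle\dot p,q(y)\rangle=0$$

for all directions of $\mathcal A$. This is (10) for the parameters $(z_*,y)$ at the point (6) belonging to $y$. Evaluating (7) at that point gives $8\langle p(y),q(y)\rangle=\eta$. Together with (4), we obtain

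$$Q(z_*,y)=(u_*,f(y)),\qquad\big\||u|-z_*\big\|^2\le\|u-u_*\|^2+\frac\eta2\quad\text{for all }u\in E. \tag{12}$$

If $\eta=0$, then $z_*=|u_*|$, so (9) has a solution with output $f(y)$. By (2), every solution has this output.

**Part (b).** Define

$$z_0=0,\qquad(u_i,v_i)=Q(z_{i-1},x),\qquad z_i=|u_i|,\qquad f_T(x)=\frac1T\sum_{i=1}^Tv_i.$$

At $x=y$, equations (11) and (12) give

$$\|v_i-f(y)\|^2+\|z_i-z_*\|^2\le\|z_{i-1}-z_*\|^2+\eta/2.$$

Summing over $i$ and using convexity of the squared norm proves the error bound.

To realize $f_T$ as a network, let layer $i$ carry

$$\Big(\sqrt{1-i/T}\,x,\ \ z_i/\sqrt T,\ \ o_i\Big),\qquad o_i=\frac{v_1+\dots+v_i}{\sqrt{iT}},\quad o_0=0.$$

The step from $i-1$ to $i$ consists of three nonexpansive affine maps followed by a fold.

1. Split the first component isometrically into $\sqrt{1-i/T}\,x$ and $x/\sqrt T$.
2. Map $(z_{i-1},x)/\sqrt T$ to $(u_i,v_i)/\sqrt T$. This map has the same linear part as $Q$.
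3. Form $o_i=\sqrt{1-1/i}\,o_{i-1}+\sqrt{1/i}\,(v_i/\sqrt T)$.
4. Fold the component $u_i/\sqrt T$.

A block $u$ to be folded enters MaxMin as $(u,-u)/\sqrt2$ and leaves as $(|u|,-|u|)/\sqrt2$. A scalar $t$ to be kept enters and leaves as $(t,t)/\sqrt2$. These encodings are isometries, and their adjoints decode them. All weights therefore have norm at most one, the width is as stated, and the output is $o_T=f_T(x)$. ∎

**A well-posed variant.** Replace $z=|u|$ in (9) by $z=|\tau u|$, with $0<\tau<1$. The network remains certified with bound 1, and Banach's fixed point theorem gives a unique solution for every input. At an anchor proved with error zero,

$$\|v-f(y)\|^2+\|u-u_*\|^2\le\|\tau u-u_*\|^2\le\tau\|u-u_*\|^2+(1-\tau)\|u_*\|^2.$$

Thus $\|v-f(y)\|\le\sqrt{1-\tau}\,\|u_*\|$.

### B.3 Proof of Corollary 1

Let $\mathbf m_i$ be the vector of monomials in $\omega$ of degree at most $d-\lceil\deg G_i/2\rceil$. Let $\Lambda$ range over the linear functionals on polynomials of degree at most $2d$ that satisfy $\Lambda(1)=1$ and vanish on all multiples of the $H_j$ in that space. Let $\mathcal A$ consist of the tuples

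$$\Big(\big(\Lambda(G_i\mathbf m_i\mathbf m_i^\top)\big)_{i=0}^l,\ \Lambda(x),\ \Lambda(f),\ \Lambda(\|x\|^2-\|f\|^2)\Big).$$

The block $i=0$ determines $\Lambda$ linearly, and hence determines the last coordinate. Evaluation at $\omega(x)$ gives (6).

If level $d$ proves $y$, write $S_i=8\,\mathbf m_i^\top q_i\mathbf m_i$ with $q_i\succeq0$. Applying $\Lambda$ to the polynomial identity gives (7) with $\eta=0$. Theorem 1(a) now applies. There are $l+1$ blocks, each of order at most $\binom{\nu+d}{d}$, and $\mathcal A$ has an explicit linear description of polynomial size for fixed $d$. ∎

### B.4 Proof of Theorem 2

**Lemma 2.** *If $M_f(x,y)+\eta=8\langle p(x),q(y)\rangle$ with $p,q:X\to K$, then some relaxation over $K$ proves every anchor with error $\eta$, using these $p$ and $q$.*

*Proof.* Let $\mathcal A$ be the affine hull of the points (6). For each $y$, equation (7) holds at these points and hence on $\mathcal A$. Any one of these equations expresses $s$ as an affine function of the other coordinates. ∎

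**Lemma 3.** *Suppose a network of size $N$ computes $f$ on $X$ and is certified with bound 1. Fix one solution of (1) for each $x\in X$. There are functions $h_i:X\to\mathbb R$ such that*

$$M_f(x,y)=\sum_{i=1}^{n+N}(\Delta h_i)^2+\sum_j\Gamma_j(\Delta u_j,\Delta z_j), \tag{13}$$

*and every term is a nonnegative kernel. Each square has rank at most 3. The term of a unit of arity at most $a$ has rank at most $2a+2$. The term of a GroupSort or Householder unit has nonnegative rank at most $2n_j^2$.*

*Proof.* The left side of (2) is a sum of $n+N$ squares of linear forms. Substituting $(\xi,\zeta)=(\Delta x,\Delta z)$ gives (13).

A quadratic form evaluated at $\gamma(x)-\gamma(y)$ is the sum of a function of $x$, a function of $y$, and a bilinear form in $\gamma(x)$ and $\gamma(y)$. This gives the rank bounds.

A Householder unit or a single comparison folds one orthonormal coordinate and keeps the others. By (5), it decreases squared distances by a kernel of nonnegative rank at most 2. Sorting is a composition of at most $n_j^2$ fixed comparisons, and their contributions telescope. ∎

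Lemma 2 and Theorem 1(a) give $N_d(f)\le\operatorname{rk}_d(M_f)$.

For the converse, apply (13) to a network of folds of size $N$. By (5), each fold term factors over two copies of its cone. Each square factors over $\mathbb S^2_+$, because

$$(\alpha-\beta)^2=\left\langle\begin{pmatrix}1&\alpha\\\alpha&\alpha^2\end{pmatrix},\begin{pmatrix}\beta^2&-\beta\\-\beta&1\end{pmatrix}\right\rangle. \tag{14}$$

The total dimension is at most $2N+3(n+N)$. ∎

### B.5 Proof of Theorem 3

**Lemma 4.** *If $M:X\times X\to[0,1]$ has rank at most $\rho\ge1$, then $\operatorname{rk}_1(M+\eta)\le(2\rho/\eta+2)^\rho$ for every $\eta>0$.*

*Proof.* Give the span of the rows the supremum norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. All rows then have coordinates in $[-1,1]$.

Take a grid on this cube with mesh at most $\eta/\rho$ and at most $2\rho/\eta+2$ points per axis. Each row is a convex combination of the vertices of a grid cell containing it. Each such vertex is within $\eta$ of that row, so it becomes a nonnegative function after adding $\eta$. These functions and the convex weights form the factorization. ∎

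**Part (a).** The kernel $M_f$ has rank at most $n+m+2$, so $r$ is finite by Lemma 4. Write

$$M_f(x,y)+\varepsilon^2=8\sum_{j=1}^rp_j(x)q_j(y)$$

with nonnegative factors, none identically zero. The left side is at most 2, so $\sup p_j\cdot\sup q_j\le1/4$. Rescale each pair so that both suprema are at most $1/2$. Then $\|p(y)+q(y)\|^2\le r$. Lemma 2 and Theorem 1(b), with $T=\lceil2r/\varepsilon^2\rceil$, give squared error at most $\varepsilon^2$.

**Part (b).** Let $g$ be the computed map, and apply Lemma 3 to it. Every term in (13) lies in $[0,1]$, since $M_g\le1$. The GroupSort and Householder terms have total nonnegative rank at most $2N^2$. There are $J\le n+2N$ other terms, each of rank at most $\rho=2a+2$. Applying Lemma 4 to each with shift $\eta/J$ gives

$$\operatorname{rk}_1(M_g+\eta)\le2N^2+J(2\rho J/\eta+2)^\rho\le c_a\Big(\frac{n+N}\eta\Big)^{2a+3}.$$

Fix $x_0\in X$, and put $\alpha=g-f$ and $\beta=g+f-(g+f)(x_0)$. Then

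$$M_f-M_g=\sum_{i=1}^m\Delta\alpha_i\,\Delta\beta_i,\qquad|\alpha_i|\le\delta,\quad|\beta_i|\le2.$$

Drop the index $i$, and let primes denote evaluation at $y$. We have

$$\Delta\alpha\,\Delta\beta+8\delta=(\alpha\beta+2\delta)+(\alpha'\beta'+2\delta)+(2\delta-\alpha\beta')+(2\delta-\alpha'\beta).$$

The first two terms have nonnegative rank at most one. The third equals

$$\tfrac12(\delta+\alpha)(2-\beta')+\tfrac12(\delta-\alpha)(2+\beta'),$$

and the fourth is its transpose. Thus $\operatorname{rk}_1(M_f-M_g+8m\delta)\le6m$. Adding the two factorizations proves the claim. ∎

### B.6 Proof of Theorem 4

We prove a more general statement, which is also needed for Theorem 5.

**Lemma 5.** *Let $P_1,\dots,P_k\subset\mathbb R^n$ be nonempty polyhedra, with $P_i$ defined by $l_i$ affine inequalities $s_{ij}\ge0$. Let $f_1,\dots,f_k$ be affine maps whose linear parts have norm at most one. Suppose each $x\in X$ has an index $i(x)$ with $x\in P_{i(x)}$ and $f(x)=f_{i(x)}(x)$. Suppose also that*

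$$\|f_i(w)-f(y)\|\le\|w-y\|\quad\text{for all }i,\ w\in P_i,\ y\in X.$$

*Then $\operatorname{rk}_2(M_f)\le\sum_i(l_i+1)+3kn$.*

*Proof.* Let $A_i$ be the linear part of $f_i$, and put $R_i=(I-A_i^\top A_i)^{1/2}$. For fixed $i$ and $y$, the function

$$\psi(w)=\|w-y\|^2-\|f_i(w)-f(y)\|^2$$

is a convex quadratic that is nonnegative on $P_i$. A quadratic bounded below on a nonempty polyhedron attains its minimum there (the Frank–Wolfe theorem). Let $w_i(y)$ be a minimizer, and let $\mu_{i0}(y)\ge0$ be the minimum.

The Karush–Kuhn–Tucker conditions for affine constraints provide $\mu_{ij}(y)\ge0$ with

$$\nabla\psi(w_i(y))=\sum_j\mu_{ij}(y)\nabla s_{ij},\qquad\mu_{ij}(y)\,s_{ij}(w_i(y))=0.$$

Expanding $\psi$ at its minimizer gives

$$\psi(w)=\mu_{i0}(y)+\sum_j\mu_{ij}(y)s_{ij}(w)+\|R_iw-R_iw_i(y)\|^2.$$

Let $\theta_i(x)$ be the indicator of $i(x)=i$. Then

$$M_f(x,y)=\sum_i\theta_i(x)\Big(\mu_{i0}(y)+\sum_js_{ij}(x)\mu_{ij}(y)+\|R_ix-R_iw_i(y)\|^2\Big).$$

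Both $\theta_i$ and $\theta_is_{ij}$ are nonnegative on $X$. For each $i$, the first $l_i+1$ terms therefore factor over half-lines. By (14), the last term factors over $n$ copies of $\mathbb S^2_+$. ∎

For Theorem 4, constant maps are trivial, so scale $f$ to have Lipschitz constant 1. The hypotheses of Lemma 5 hold with $X=\mathbb R^n$.

Separate $P_i$ from each other piece by a hyperplane. The intersection of the resulting $k-1$ closed half-spaces contains $P_i$, and its interior meets no other piece. It therefore equals $P_i$, so we may take $l_i\le k-1$.

Lemma 5 and Theorem 2 now give a network of size at most $k^2+3kn$ that is certified with bound 1. No smaller bound is feasible, because (2) implies the Lipschitz inequality. ∎

### B.7 Proof of Theorem 5

Write the graph as $z_j=\sigma_j(u_j)$ for $j=1,\dots,J$, where $u_j$ is affine in $(x,z_1,\dots,z_{j-1})$ and $f$ is affine in $(x,z)$. Extend each $\sigma_j$ by constants outside the range of its input. After rescaling weights, we may assume that each $\sigma_j$ is 1-Lipschitz. Put $L=\operatorname{Lip}(f)$.

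**Splitting off a small remainder.** Fix $\delta\in(0,1]$. A sufficiently fine piecewise linear interpolant $\ell_j$ of $\sigma_j$, with the breakpoints of $\sigma_j$ among its nodes, is 1-Lipschitz and leaves a $\delta$-Lipschitz remainder $r_j=\sigma_j-\ell_j$.

For $e\in\mathbb R^J$, let $F(x,e)$ be the output of the graph with $z_j=\ell_j(u_j)+e_j$. This map is continuous and piecewise linear. Put $e_j(x)=r_j(u_j(x))$, where $u_j(x)$ is taken from the original graph. Then $f(x)=F(x,e(x))$.

There is a constant $\kappa>0$, independent of $\delta$, such that $F$ is $\kappa$-Lipschitz in $e$ and $e(\cdot)$ is $\kappa\delta$-Lipschitz. Put $L_\delta=L+\kappa^2\delta$. For all $x,y\in X$ and all $e\in\mathbb R^J$,

$$\|F(x,e)-f(y)\|\le\kappa\|e-e(x)\|+L\|x-y\|\le\kappa\|e-e(y)\|+L_\delta\|x-y\|. \tag{15}$$

**Selecting the pieces.** Cover $X\times\mathbb R^J$ by finitely many full-dimensional polyhedra $P_i\subseteq X\times\mathbb R^J$ on which $F=A_ix+B_ie+c_i$. Then $\|B_i\|\le\kappa$.

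The closed sets $X_i=\{x\in X:(x,e(x))\in P_i\}$ cover $X$. Those with nonempty interior already cover $X$, because the union of the others is nowhere dense and $X$ is the closure of its interior. Keep only these indices. On a ball inside $X_i$ we have $A_i\Delta x=\Delta f-B_i\Delta e$, so $\|A_i\|\le L_\delta$.

Now use the coordinates $(x,e/\sqrt\delta)$, and put $L'=(L_\delta^2+\kappa^2\delta)^{1/2}$. By (15) and Cauchy–Schwarz, the retained pieces of $F/L'$ satisfy the hypotheses of Lemma 5 on

$$X'=\big\{(x,e(x)/\sqrt\delta):x\in X\big\}.$$

By Theorem 2, a network of folds of order at most two maps $(x,e(x)/\sqrt\delta)$ to $f(x)$ and is certified with bound $L'$.

**Computing the remainder.** For a 1-Lipschitz scalar function $\sigma$, constraint (3) is the LipSDP constraint for the slope-restricted function $(t+\sigma(t))/2$. In an acyclic graph, either unit can replace the other by an affine change of weights.

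The original graph with output $(u_1,\dots,u_J)$ is certified with some finite bound $\kappa'$. Indeed, $\upsilon_i=(W\zeta+B\xi)_i$ depends only on $\xi$ and $\zeta_1,\dots,\zeta_{i-1}$. We can therefore choose $\lambda_J,\dots,\lambda_1$, and then $\kappa'$, successively large enough that

$$\sum_i(1+\lambda_i)\upsilon_i^2\le\kappa'^2\|\xi\|^2+\sum_j\lambda_j\zeta_j^2.$$

The constant $\kappa'$ does not depend on $\delta$.

Append the 1-Lipschitz units $r_j/\delta$, multiply their outputs by $\sqrt\delta$, and output $x$ alongside them. This computes $x\mapsto(x,e(x)/\sqrt\delta)$ with certified bound $(1+\kappa'^2\delta)^{1/2}$.

Certified bounds multiply under composition, by adding suitably scaled copies of (2). The composite network therefore computes $f$ on $X$ with bound $L'(1+\kappa'^2\delta)^{1/2}$. This tends to $L$ as $\delta\to0$. ∎

### B.8 Proof of Theorem 6

Let $f$ be the fold of order $d$, and put $\rho=2a+2\le d-1$. If such a network exists, Lemma 3 writes $M_f$ as a finite sum of nonnegative kernels $\langle\alpha_j(x),\beta_j(y)\rangle$, with $\alpha_j(x),\beta_j(y)\in\mathbb R^\rho$. Here the GroupSort and Householder terms are first split into kernels of rank one.

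For $t\in\mathbb N$, let $\gamma_t=(1,t,\dots,t^{d-1})^\top$ and $y_t=-\gamma_t\gamma_t^\top$. For a set $S\subset\mathbb N$ with $\rho$ elements, let $c_S\in\mathbb R^d$ be the coefficient vector of $\prod_{s\in S}(t-s)$, and let $x_S=c_Sc_S^\top$. By (5),

$$M_f(x_S,y_t)=4\prod_{s\in S}(t-s)^2. \tag{16}$$

Choose an infinite set $I\subseteq\mathbb N$ minimizing $\sum_j\dim V_j$, where $V_j=\operatorname{span}\{\beta_j(y_t):t\in I\}$. By minimality, a proper subspace of $V_j$ contains $\beta_j(y_t)$ for only finitely many $t\in I$.

We can therefore pick $\rho$ distinct elements of $I$ one at a time so that, simultaneously for all $j$, each enlarges the span of the previously chosen vectors unless that span is already $V_j$. For the resulting set $S$, the vectors $\beta_j(y_s)$ with $s\in S$ span $V_j$ for every $j$.

By (16) and nonnegativity, every summand vanishes at $(x_S,y_s)$ for $s\in S$. Hence $\alpha_j(x_S)\perp V_j$ for all $j$, and $M_f(x_S,y_t)=0$ for every $t\in I$. This contradicts (16). ∎

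### B.9 Proof of Proposition 1

Suppose such a network exists, and let $h=(h_i)$ be as in (13). Call a pair of points *tight* if $M_f$ vanishes on it. The two points of a tight pair have the same value of $h$.

Write $x=(w,t)$ with $w\in\mathbb R^2$, and let $a_1=(1,0)$ and $a_2=(3/5,4/5)$. Then

$$f(w,t)=\max\big\{-|\langle a_1,w\rangle|,\ \min\{t,|\langle a_2,w\rangle|\}\big\}.$$

Put $t_1=-|\langle a_1,w\rangle|$, $t_2=|\langle a_2,w\rangle|$ and $\bar w_i=w-\langle a_i,w\rangle a_i$. For $i=1,2$, the function $f$ takes the values $0$, $t_i$, $0$ at the points

$$(w,0),\qquad(w,t_i),\qquad(\bar w_i,t_i).$$

Consecutive points are at distance $|t_i|$, so they form tight pairs. Reflecting $w$ in the line $a_i^\perp$ changes neither $\bar w_i$ nor $t_i$. Hence $h(\cdot,0)$ is invariant under both reflections.

The product of these reflections is a rotation with trace $-14/25$. This number is not an algebraic integer, so the rotation has infinite order, and the orbit of any $w\ne0$ is infinite.

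There are finitely many units, each with finitely many linear pieces. Thus two distinct orbit points $(w,0)$ and $(w',0)$ place every unit in the same piece. The constraints of ReLU, GroupSort and Householder units vanish within a piece, and $\Delta h=0$. Equation (13) gives $M_f=0$ for this pair. But $f$ vanishes at both points, so $M_f=\|w-w'\|^2>0$, a contradiction. ∎
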